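# Learning Directed Graphs with a Nearest Neighbor Approach: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case complexity of the on-line nearest neighbor algorithm, which learns an unknown graph by always moving to a closest unexplored edge, on arbitrary strongly connected directed graphs. Koenig and Smirnov showed that it is within a logarithmic factor of optimal on bi-directed graphs. This guarantee fails almost completely once edges can be one-way. On Eulerian graphs with $m$ edges of length one, which can be learned with $2m$ edge traversals, the worst-case complexity is $\Theta(m^2/\log\log m)$. The lower bound holds for planar graphs of bounded degree, and no tie-breaking rule, deterministic or randomized, achieves $o(m^2/\log m)$. On graphs of deficiency at most $d$, the worst-case complexity is $\Theta(m^2/\max\{1,\log_2\log_2 m-d\})$. Both tight bounds are cases of one formula that holds, up to absolute constants, for all numbers of vertices and edges, all deficiencies, and all ranges of edge lengths.

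## 1 Introduction

In this paper, we study the exploration of environments in which a move need not have an inverse, such as networks of one-way streets. The problem is due to Deng and Papadimitriou [4].

**Definition 1 On-Line Directed Chinese Postman Problem.** *A robot has to traverse every edge of an unknown, strongly connected directed graph and end where it began. It remembers and recognizes everything that it has visited. It sees the unexplored edges that leave a visited vertex, but learns where such an edge leads only by taking it.*

We use the following terminology. "Graph" means a strongly connected directed graph $G=(V,E)$ with positive edge lengths. Loops and parallel edges are allowed unless we say otherwise. An edge leads from its *tail* to its *head*. We write $weight(G)$ for the total length of the edges and $dist(x,y)$ for the distance from $x$ to $y$. For $S\subseteq V$, $in(S)$ and $out(S)$ are the numbers of edges that enter and leave $S$. The *deficiency* of $G$ is $\sum_v\max\{0,in(\{v\})-out(\{v\})\}$, the number of edges that must be added to make $G$ Eulerian. The complexity of an algorithm is the length of its tour.

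**Definition 2 The On-Line Nearest Neighbor Algorithm (OnNNA).** *Call a vertex open if an unexplored edge leaves it. At an open vertex, take an unexplored edge. At any other vertex, follow a shortest known path to a closest open vertex. When no open vertex is left, follow a shortest path to the start. Ties are broken arbitrarily.*

Koenig and Smirnov [11] explain why this algorithm is popular in Artificial Intelligence. One reason is its generality. Depth-first search needs a bi-directed graph. The algorithm that splices closed walks into a Eulerian tour, which they call BETA and which has complexity at most $2\,weight(G)$, needs a Eulerian graph. OnNNA runs unchanged on every graph.

Their bounds, however, cover only bi-directed graphs. There they prove that the worst-case complexity is $O(\log|V|\;weight(G))$ and $\Omega(\frac{\log|V|}{\log\log|V|}\,weight(G))$. Their reduction to an off-line problem is valid for all Eulerian graphs, but their upper bound for that problem rests on the theorem of Rosenkrantz, Stearns, and Lewis [14], which needs symmetric distances. Logarithmic lower bounds for visiting all vertices are now known for unweighted undirected graphs [10] and for trees [9].

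The closest earlier result for directed graphs is due to Albers and Henzinger [1]. They construct graphs of deficiency $d$ on which OnNNA makes $2^{\Omega(d)}|E|$ edge traversals. This leaves open how it behaves on Eulerian graphs, or for any fixed $d$, where other algorithms are within a constant factor of optimal [1, 4, 6]. The nearest neighbor rule is also known to lose a linear factor on general asymmetric traveling salesman instances [8] and on weighted directed grids [2], and every on-line algorithm can lose such a factor when visiting the vertices of a general directed graph [7]. These results compare with a shortest tour through the vertices. They do not determine the complexity of OnNNA relative to the weight of a Eulerian graph.

A small example shows what one-way edges change. Take a one-way ring with $q^2$ edges. Attach two-way dead ends of lengths $q,q-1,\dots,1$ to $q$ consecutive vertices, in the direction of travel. Suppose that the only unexplored edges are loops at the tips of the dead ends. All tips are equally far from an approaching robot, so it may choose the last one. It then has to circle the ring, and may again choose the last remaining one. This costs about $q^3$ traversals on a Eulerian graph with $O(q^2)$ edges. We show that nesting about $\log\log|E|$ such rings gives the worst case.

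## 2 Overview of the Results

**Definition 3 The Worst-Case Complexity.** *For integers $m\ge n\ge2$ and $d\ge0$ and a real $U\ge1$, let $T(n,m,d,U)$ be the supremum of the lengths of OnNNA tours on graphs with at most $n$ vertices, at most $m$ edges, deficiency at most $d$, and edge lengths in $[1,U]$. As in [11], the supremum ranges over all starting vertices and all ways of breaking ties.*

**Theorem 1** *Let*
$$K=\min\{m,(d+1)n\}\qquad\text{and}\qquad\Delta=\max\{1,\ \log_2\log_{2U}n-d\}.$$
*Then, with absolute implied constants,*
$$T(n,m,d,U)=\Theta\!\left(U\left(m+K\min\left\{n,\frac m\Delta\right\}\right)\right).$$

For edge lengths one and no separate bound on the number of vertices ($U=1$, $n=m$), this is
$$\Theta\!\left(\frac{m^2}{\max\{1,\ \log_2\log_2m-d\}}\right).$$
Thus the worst-case complexity is $\Theta(m^2/\log\log m)$ for Eulerian graphs and for every fixed deficiency. It is quadratic exactly when $d\ge\log_2\log_2m-O(1)$.

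We also show that the Eulerian lower bound holds for planar graphs with out-degrees at most three. If edge lengths are unrestricted, the worst-case complexity on Eulerian graphs is $\Theta(|V|\,weight(G))$. Finally, tie-breaking cannot repair the algorithm. Every rule needs expected length $\Omega(m^2/\log m)$ for edge lengths one, and $\Omega(m^2/\log\log m)$ if the lengths may deviate from one by an arbitrarily small amount.

The paper is organized as follows. Section 3 relates the travel of OnNNA to a family of nested cuts. Section 4 determines how small these cuts can be and contains the main argument. Section 5 derives the complexity bounds.

## 3 Reducing Travel to Cuts

In this section, we show that long moves of OnNNA come with small cuts. The idea is to look at the vertices that are far from all unexplored edges. Counting moves above a length threshold is standard in nearest neighbor analyses [14], and averaging over distance cuts is familiar from the analysis of flow algorithms [5].

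Fix a run of OnNNA on a graph as in Definition 3. *Time $t$* is the moment after $t$ edge traversals. OnNNA is *stuck* if it has just explored an edge and is at a vertex that is not open. Its subsequent move to a closest open vertex is a *relocation*. Let $R$ be the total length of the relocations. The tour consists of first traversals, relocations, and the final return, so its length is between $R$ and $R+2\,weight(G)$.

As long as there is an open vertex, let $f_t(x)$ be the distance in $G$ from $x$ to the set of vertices that are open at time $t$. Unvisited vertices count as open. We use three facts.

- $f_t(x)$ is nondecreasing in $t$.
- For an edge $(x,y)$, the difference $f_t(x)-f_t(y)$ is at most the length of the edge.
- During a relocation, the value of $f_t$ at the current vertex is the remaining length of the relocation.

The third fact holds because no edge on a shortest path to a closest open vertex has an open tail. Such a path is therefore fully explored.

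The next lemma is a standard count; compare Kwek's bound of $dn^2+m$ edge traversals [12].

**Lemma 1** *There are at most $K$ relocations.*

**Proof:** Each relocation is followed by a first traversal, so there are at most $m$.

Let $\sigma(v)$ be the number of unexplored edges with head $v$ minus the number with tail $v$. Initially, $\sum_v\max\{0,\sigma(v)\}\le d$. Consider a maximal sequence of consecutive first traversals, from $v$ to $u$. If $u=v$, it does not change $\sigma$. Otherwise, it raises $\sigma(v)$ by one and lowers $\sigma(u)$ by one, and afterwards $\sigma(u)\ge0$ because $u$ is not open. Hence the sum is at most $d$ whenever OnNNA is stuck.

In particular, at most $d$ unexplored edges enter $u$ when OnNNA is first stuck there. Each later time that it gets stuck at $u$ uses one of them. So at most $d+1$ relocations start at each vertex. ■

For $\lambda>0$, let $k(\lambda)$ be the number of relocations longer than $\lambda$, and let $t_1<\dots<t_{k(\lambda)}$ be their starting times. Define the *far sets*
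$$S_j(\lambda)=\{x\in V: f_{t_j}(x)>\lambda\}.$$
They satisfy $S_1(\lambda)\subseteq S_2(\lambda)\subseteq\cdots$, and OnNNA is in $S_j(\lambda)$ at time $t_j$.

**Theorem 2** *We have $in(S)\le out(S)+d$ for all $S\subseteq V$. Furthermore,*
$$R=\int_0^\infty k(\lambda)\,d\lambda\qquad\text{and}\qquad\int_0^\infty\sum_{j=1}^{k(\lambda)}out(S_j(\lambda))\,d\lambda\le K\,weight(G).$$

**Proof:** The difference $in(S)-out(S)$ is the sum of the corresponding differences for the vertices of $S$, and thus at most $d$. The formula for $R$ holds because a relocation of length $\ell$ is counted exactly for $\lambda<\ell$.

An edge $(x,y)$ leaves $\{v:f_t(v)>\lambda\}$ iff $f_t(y)\le\lambda<f_t(x)$. These $\lambda$ form an interval that is no longer than the edge. Summing over all edges and over the starting times of the at most $K$ relocations gives the last inequality. ■

## 4 The Size of the Cuts

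We first show that many edges must enter the far sets if there are many long relocations. We then construct graphs for which this number is essentially as small as possible.

### 4.1 A Lower Bound

The idea behind the following theorem is to group the long relocations into blocks, and the blocks into larger blocks. A walk that OnNNA makes early in a large block crosses the cuts of all later sub-blocks. If it uses an edge with which a later sub-block approaches its targets, it is close to an open vertex and must soon explore an edge. This cannot happen often, since there are only $m$ edges. The early walk therefore supplies an additional edge to most cuts, and we gain one edge each time the block size is roughly squared.

**Theorem 3** *Fix $\lambda>0$ with $k=k(\lambda)\ge1$, and write $S_j=S_j(\lambda)$. Let $Z\ge\max\{U,m/k\}$ and $h\ge1$ be integers with $(4Z)^{3\cdot2^h}\le\min\{\lambda,k\}$. Then,*
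$$\sum_{i=1}^k in(S_i)\ge(h-5)\,k.$$

**Proof:** *Step 1: Rounds.* For $2\le j\le k$, *round $j$* is the walk of OnNNA from time $t_{j-1}$ to time $t_j$. It begins with a relocation longer than $\lambda$. It ends with the first traversal of an edge whose head is in $S_j$; call the tail of this edge $u_j$. Let $g_j$ be the number of first traversals in round $j$, so that $\sum_j g_j\le m$. Let $P_j$ be the suffix of round $j$ that starts at its first vertex outside $S_{j-1}$.

**(A)** *All tails of edges of $P_j$ are outside $S_{j-1}$, and more than $\lambda/Z$ distinct vertices occur as such tails.*

The function $f_{t_{j-1}}$ decreases along the initial relocation. At every later time $t<t_j$, OnNNA is at an open vertex or within a relocation of length at most $\lambda$. Its position $x$ then satisfies $f_{t_{j-1}}(x)\le f_t(x)\le\lambda$. This proves the first statement.

The part of the initial relocation that belongs to $P_j$ is a simple path longer than $\lambda-Z$, so it has more than $\lambda/Z$ vertices. Each of them is a tail in $P_j$, the last one because a first traversal follows. This proves (A).

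*Step 2: Intervals of rounds.* For an interval of integers $I\subseteq\{2,\dots,k\}$, put
$$B_I=S_{\max I}\setminus S_{\min I-1}.$$
Disjoint intervals have disjoint sets $B_I$. For $j\in I$, let $P_j^I$ be the suffix of $P_j$ that starts with the last edge traversal whose tail is outside $S_{\max I}$. If there is none, let $P_j^I=P_j$. By (A), all tails in $P_j^I$ except possibly the first lie in $B_I$.

Let $H_I$ be the set of edges that occur in $P_j^I$ for some $j\in I$. If $j\in J\subseteq I$, then $P_j^J$ is a suffix of $P_j^I$. Hence $J\subseteq I$ implies $H_J\subseteq H_I$.

**(B)** *If $|B_I|\le\lambda/Z$ and $j\le i$ are in $I$, then $P_j^I$ contains an edge that enters $S_i$.*

By (A), the tails in $P_j$ are outside $S_{\min I-1}$ and do not all fit into $B_I$. So $P_j^I$ starts outside $S_{\max I}\supseteq S_i$. It ends in $S_j\subseteq S_i$, which proves (B).

**(C)** *Let $\beta\le\lambda/Z$ be a positive integer and let $2\le j\le k$. Consider pairwise disjoint intervals $J$ with $\min J>j$ and $|B_J|\le\beta$. Round $j$ uses an edge of $H_J$ for at most $\beta Zg_j$ of them.*

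Suppose that round $j$ traverses $e\in H_J$ and arrives at its head $y$ at time $t\le t_j$. The edge $e$ also occurs in $P_{j'}^J$ for some $j'\in J$. This occurrence is not the last step of round $j'$, because that step is a first traversal and $j'>j$. Thus $y$ and all later tails of $P_{j'}^J$, up to and including $u_{j'}$, lie in $B_J$. It follows that $dist(y,u_{j'})<\beta Z$.

The vertex $u_{j'}$ is still open at time $t$, so $f_t(y)<\beta Z\le\lambda$. In particular, $t\ne t_j$, and the next first traversal belongs to round $j$. Since edge lengths are at least one, it starts at a time in $[t,t+\beta Z)$. There are at most $\beta Zg_j$ times $t$ with this property. Different intervals $J$ give different times because their sets $B_J$ are disjoint. This proves (C).

*Step 3: Blocks.* Define
$$N_0=1,\qquad N_s=8^sZ^3N_{s-1}^2,\qquad\beta_s=2^{s+1}ZN_s.$$
By induction, $8^{s+2}Z^3N_s=(4Z)^{3\cdot2^s}$. For $0\le s\le h$, we therefore have $\beta_s\le\lambda/Z$ and $N_s\le2^{-s}k$.

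Cut $\{2,\dots,k\}$, from the left, into consecutive intervals of size $N_s$, and discard an incomplete last interval. These are the *$s$-blocks*. For $s\ge1$, each is a union of $(s-1)$-blocks. Call an $s$-block $I$ *heavy* if $|B_I|>\beta_s$. Since $|V|\le m$, the heavy $s$-blocks contain at most $N_sm/\beta_s\le2^{-s-1}k$ indices in total.

Fix $s$ with $1\le s\le h$. The *front* of an $s$-block consists of its first $2^{-s}N_s$ indices and is a union of $(s-1)$-blocks. The *pilot* of the block is an index $j$ in the front that minimizes $g_j$. The sum of $g_j$ over the pilots of all $s$-blocks is at most $2^sm/N_s$.

Call an index $i$ *$s$-good* if it lies in an $s$-block $I$ and the following conditions hold, where $J$ is the $(s-1)$-block that contains $i$:

1. Neither $I$ nor $J$ is heavy.
2. $J$ is not in the front of $I$.
3. The round of the pilot of $I$ uses no edge of $H_J$.

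At most $N_s\le2^{-s}k$ of the indices $1,\dots,k$ lie in no $s$-block. At most $\frac32\,2^{-s}k$ violate Condition 1, and at most $2^{-s}k$ violate Condition 2. By (C), the number of indices that violate only Condition 3 is at most
$$N_{s-1}\cdot\beta_{s-1}Z\cdot\frac{2^sm}{N_s}=\frac{2^{-s}m}{Z}\le2^{-s}k.$$
Hence at least $(1-5\cdot2^{-s})k$ indices are $s$-good.

*Step 4: Counting edges.* Let $i$ be $s$-good, with blocks $I$ and $J$ as above. Apply (B) to the pilot of $I$. Together with Condition 3, this gives an edge of $H_I\setminus H_J$ that enters $S_i$.

The blocks that contain $i$ are nested, and so are their sets $H$. Different values of $s$ therefore give different edges. Consequently,
$$\sum_{i=1}^k in(S_i)\ge\sum_{s=1}^h(1-5\cdot2^{-s})\,k\ge(h-5)\,k.\qquad■$$

### 4.2 Ladders

In this section, we construct the building block for the hard graphs. It resembles a skip list [13] with one-way lanes. Its vertical connections are stretched so that all targets are equally far from the entrance.

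**Definition 4 Ladder.** *Let $q_1,\dots,q_h\ge2$ be integers. Put $M_0=1$, $M_s=q_1\cdots q_s$, $k=M_h$, and $Q=q_1+\dots+q_h$. If $M_{s-1}$ divides $i$, let $p_s(i)\in\{1,\dots,q_s\}$ be congruent to $i/M_{s-1}$ modulo $q_s$. The ladder has columns $i=0,\dots,k$.*

- *Column $i$ has a **foot** $x_i^0$, and a vertex $x_i^s$ for each $s\in\{1,\dots,h\}$ such that $M_{s-1}$ divides $i$.*
- *Each $x_i^s$ with $s\ge1$ is joined to $x_i^{s-1}$ by a **rung**, a bi-directed path of length $p_s(i)$ in each direction. The rung is part of column $i$.*
- ***Lane** $s$, for $1\le s\le h$, consists of the one-way edges from $x_i^s$ to $x^s_{i-M_{s-1}}$ for $i>0$. They have length one.*

*The **entrance** is $b=x_k^h$, and the **exit** is $a=x_0^h$.*

A ladder is not strongly connected by itself. In-degrees equal out-degrees, except that each lane $s$ gives $x_k^s$ one surplus outgoing edge and $x_0^s$ one surplus incoming edge. The *height* of a vertex is its distance from the foot of its column, measured along the column.

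**Lemma 2** *No edge of a ladder increases the column index, and no edge lowers the height by more than its length. The entrance has height $Q$, and $dist(b,x_i^0)=Q$ for $1\le i\le k$. Also, $dist(x_i^0,a)\le2Q$ for $0\le i\le k$.*

**Proof:** The claim about column indices is immediate. If $M_{s-1}$ divides $i$, then $p_t(i)=q_t$ for $t<s$. Hence $x_i^s$ has height $q_1+\dots+q_{s-1}+p_s(i)$, and $b$ has height $Q$. The lane edge that leaves $x_i^s$ lowers the height by one if $p_s(i)>1$ and raises it otherwise. This proves the claim about heights and shows that $dist(b,x_i^0)\ge Q$.

The *standard route* from $b$ to $x_i^0$ does the following for $s=h,\dots,1$. It follows lane $s$ from column $M_s\lceil i/M_s\rceil$ to column $M_{s-1}\lceil i/M_{s-1}\rceil$ and then descends one rung. It uses only lane edges that leave vertices $x^s_j$ with $p_s(j)>1$. Thus each of its edges lowers the height by exactly its length, and the route has length $Q$.

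To get from a foot to $a$, do the following for $s=1,\dots,h$. Climb one rung, and follow lane $s$ until the column index is a multiple of $M_s$ (until it is $0$ if $s=h$). Stage $s$ has length at most $2q_s$. ■

**Theorem 4** *Let $k\ge2$ be a power of two, let $U\ge1$, and let $U'$ be the largest power of two with $U'\le U$. There is a ladder with columns $0,\dots,k$ and $O(k)$ edges, all of integer length in $[1,U']$, such that*
$$h\le\max\{1,\ 3+\log_2\log_{2U}k\}\qquad\text{and}\qquad Q\le7U'\sqrt k.$$
*Each of its columns has $O(\sqrt k)$ edges.*

**Proof:** Let $\bar q_s=2(2U')^{2^{s-1}}$, and let $h$ be minimal with $\bar q_1\cdots\bar q_h\ge k$. Choose $q_s=\bar q_s$ for $s<h$ and $q_h=k/M_{h-1}$. Then $q_h$ is an integer with $2\le q_h\le\bar q_h$, and $M_s=2^s(2U')^{2^s-1}$ for $s<h$.

If $h\ge2$, then $k>M_{h-1}\ge(2U')^{2^{h-2}}$. Since $(2U')^2\ge2U$, the bound on $h$ follows.

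For all $s$, we have $q_s\le\bar q_s=2^{3-s}U'M_{s-1}$. Thus $q_s^2\le2^{3-s}U'k$, and summing gives $Q\le7\sqrt{U'k}\le7U'\sqrt k$.

Build a rung of length $p$ from $\lceil p/U'\rceil$ pairs of opposite edges. A column then has at most $2(h+Q/U')=O(\sqrt k)$ edges, since $h\le\log_2k$. Lane $s$ has at most $2k/M_{s-1}$ vertices, so the total number of edges is at most
$$\sum_{s=1}^h\frac{2k}{M_{s-1}}\left(3+\frac{2q_s}{U'}\right)\le2k\sum_{s\ge1}\left(3\cdot2^{1-s}+2\cdot2^{3-s}\right)=44k.\qquad■$$

## 5 The Complexity of OnNNA

We now prove Theorem 1. Afterwards, we show that its Eulerian case depends neither on a complicated topology nor, in any essential way, on unlucky tie-breaking.

### 5.1 The General Case

#### 5.1.1 An Upper Bound

In this section, we combine the two estimates for the cuts. Theorem 2 limits their total size, and Theorem 3 shows that they are large whenever there are many long relocations.

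**Theorem 5** *Let $G$ be a graph as in Definition 3, and let $W=\max\{m,weight(G)\}$. Every run of OnNNA on $G$ satisfies $R\le K\min\{nU,\ 24W/\Delta\}$.*

**Proof:** Relocations are simple paths, so $R\le K\min\{nU,W\}$ by Lemma 1. This proves the theorem if $\Delta\le24$ or $m\ge nU\Delta$. Assume that neither holds. Then $\log_{2U}n=2^{d+\Delta}$, and in particular $\Delta\le\sqrt n$.

Call $\lambda$ *critical* if $\lambda\ge W/\Delta$ and $k(\lambda)\ge K/\Delta$. We have $k(\lambda)\le K$ for all $\lambda$, and $k(\lambda)=0$ for $\lambda\ge W$. So the values that are not critical contribute at most $2KW/\Delta$ to $R=\int k(\lambda)\,d\lambda$.

Let $\lambda$ be critical and $k=k(\lambda)$. Since $W,K\ge n$,
$$\min\{\lambda,k\}\ge n/\Delta\ge\sqrt n\qquad\text{and}\qquad m/k\le U\Delta^2.$$
Choose $Z=\lceil U\Delta^2\rceil$ and $h=d+\lfloor\Delta/2\rfloor$. Then $4Z\le(2U)^{3+2\log_2\Delta}$. Also, $6(3+2\log_2\Delta)\le2^{\Delta/2}$ for $\Delta\ge24$. Therefore
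$$(4Z)^{3\cdot2^h}\le(2U)^{2^{d+\Delta-1}}=\sqrt n,$$
and Theorem 3 applies. Using $out(S)\ge in(S)-d$, we obtain
$$\sum_{j=1}^k out(S_j(\lambda))\ge(h-5-d)\,k\ge(\Delta/2-6)\,k\ge\Delta k/4.$$
By Theorem 2, the critical values contribute at most $4KW/\Delta$ to $R$. Hence $R\le6KW/\Delta$ in this case. ■

Since $W\le mU$, the upper bound of Theorem 1 follows.

#### 5.1.2 A Lower Bound

In this section, we close a ladder with a long return path and leave unexplored *bait* edges at its feet. OnNNA then traverses the return path once per bait edge. The device of exploring everything except a set of planted edges is taken from [11].

**Theorem 6** $T(n,m,d,U)=\Omega\big(U(m+K\min\{n,m/\Delta\})\big)$.

**Proof:** A two-vertex cycle with $m-2$ loops, all edges of length $U$, gives $T\ge Um$. This suffices if $n$ is bounded by a constant, so assume that $n$ is large.

Let $\gamma>0$ be a small absolute constant and $k$ the largest power of two with $k\le\gamma n$. Take the ladder of Theorem 4, and put
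$$w=\min\{d,\lfloor m/n\rfloor\},\qquad c=\max\{1,h-d+w\},\qquad r=\lfloor\gamma\min\{n,m/c\}\rfloor.$$
Since $c\le h\le\log_2n$, we have $r\ge\frac\gamma2\min\{n,m/c\}\ge1$ for large $n$. Add the following to the ladder.

1. For each $s\in\{1,\dots,h-1\}$, a separate parallel copy of the downward edges of column $k$ from $b$ to $x_k^s$.
2. A new vertex $z$, with an edge of length one from each of $x_0^1,\dots,x_0^h$ to $z$.
3. A *return path* from $z$ to $b$ through new vertices. It has $r$ edges of length $U'$, each present in $c$ parallel copies.
4. Bait edges of length one, for $1\le i\le k$. If $d=0$, add one loop at $x_i^0$. If $d\ge1$, add $w\ge1$ parallel edges from $x_i^0$ to $x_{i-1}^0$.

The result is strongly connected. Item 1 adds $O(h\sqrt k)=O(k)$ edges. There are thus $O(k)+r$ vertices and $O(k)+wk+cr$ edges, which is at most $n$ and $m$, respectively, for small $\gamma$. Only $z$ and $x_0^0$ can have more incoming than outgoing edges, so the deficiency is $(h-c)+w\le d$.

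*The first phase.* The edges of the ladder and of Items 1 and 2 split into $h$ edge-disjoint trails from $b$ to $z$. Trail $s$ descends to $x_k^s$ on its own copy, follows lane $s$, and enters $z$. Trail 1 also makes a closed tour of each column as it passes it, which is possible because lane 1 meets every column.

Start OnNNA at $z$. For $s=1,\dots,h$, let it follow the return path and then trail $s$. The first $c$ trips along the return path use unexplored copies. Each later trip is a valid relocation, because $b$ is open and is the first open vertex on the only way out of $z$. After this phase, OnNNA is stuck at $z$, and only the bait edges are unexplored.

*The second phase.* We maintain the invariant that OnNNA is stuck either at $z$ or at a foot whose column index is smaller than that of every open foot. Every path to an open foot then contains the return path. A shortest path from $b$ to a foot avoids $z$, and the edges of Items 1 and 4 lower the height by at most their length. By Lemma 2, all open feet are at distance $Q$ from $b$, and so they are all equally far from OnNNA.

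Let OnNNA choose the open foot $x_i^0$ with the smallest $i$ and take a bait edge. It gets stuck at $x_i^0$ if $d=0$, and at $x_{i-1}^0$ otherwise. This restores the invariant. Every bait edge thus costs one trip along the return path, and
$$R\ge\max\{1,w\}\,k\,r\,U'.$$

We have $\max\{1,w\}\,n\ge K/2$, $k\ge\gamma n/2$, and $U'\ge U/2$. Theorem 4 gives $h-d\le\Delta+3$, so $c\le4\Delta+m/n$ and $m/c\ge\frac15\min\{n,m/\Delta\}$. Hence $R=\Omega(UK\min\{n,m/\Delta\})$. ■

This completes the proof of Theorem 1.

### 5.2 Special Cases

#### 5.2.1 Planar Eulerian Graphs

In this section, we express the Eulerian case in terms of the weight of the graph, as in [11]. The hard graphs are concentric one-way ring roads joined by two-way radial streets.

**Theorem 7** *On Eulerian graphs with edge lengths in $[1,U]$, the worst-case complexity of OnNNA is*
$$\Theta\!\left(\frac{|V|}{\max\{1,\ \log_2\log_{2U}|V|\}}\;weight(G)\right).$$
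*The lower bound holds for planar graphs without loops or parallel edges whose out-degrees are at most three.*

**Proof:** The upper bound is Theorem 5 with $n=|V|$, $m=|E|$, and $d=0$.

For the lower bound, let $k\ge2$ be any power of two, take the ladder of Theorem 4, and put $r=\lceil k/h\rceil$. Close each lane $s$ into a ring with its own one-way return path from $x_0^s$ to $x_k^s$. This path consists of edges of length $U'$; it has $r$ of them if $s=h$ and $r+\lceil3Q/U'\rceil$ otherwise. For $1\le i\le k$, join $x_i^0$ to a new leaf by a pair of opposite bait edges of length one.

The graph is Eulerian, has no loops or parallel edges, and has out-degrees at most three. It is planar: draw the rings as concentric circles, with ring 1 innermost, and draw the columns radially. It has $\Theta(k)$ vertices and edges, and its weight is $O(kU')$.

Let OnNNA start at $x_0^0$ with a Eulerian tour of all edges except the bait edges. Suppose that it is stuck at $x_i^0$ and that the open vertices are $x_{i+1}^0,\dots,x_k^0$. Every path to an open vertex contains a return path. By Lemma 2, each open vertex can be reached through the outermost return path within distance $rU'+3Q$. Every path through another return path is longer. Hence all open vertices are at the same distance, $dist(x_i^0,a)+rU'+Q$.

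OnNNA may therefore move to $x_{i+1}^0$, explore the two bait edges, and get stuck there. It follows that
$$R\ge krU'=\Omega\!\left(\frac kh\,weight(G)\right),$$
and the bound on $h$ in Theorem 4 finishes the proof. ■

The factor in front of $weight(G)$ is $\Theta(|V|/\log\log|V|)$ for edge lengths one and $\Theta(|V|)$ for unrestricted lengths. For BETA, it is at most two on the same graphs. For another comparison, a random walk visits all vertices of a regular Eulerian graph in $O(|V|^2)$ expected steps [3]. By subdividing edges and padding with loops, the same bound holds for traversing all edges when degrees are bounded. On such graphs, the map and the path planning of OnNNA improve this guarantee by a factor of only $\Theta(\log\log|V|)$.

#### 5.2.2 Arbitrary Tie-Breaking Rules

A *tie-breaking rule* chooses among unexplored edges, among closest open vertices, and among shortest paths. It may use random bits and everything observed so far. The unexplored edges that leave a vertex can be told apart only by labels, which are part of the instance.

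**Theorem 8** *For every tie-breaking rule, every $\varepsilon\in(0,1]$, and all sufficiently large $m$, there are labeled Eulerian graphs with at most $m$ edges, and starting vertices, for which the expected length of the OnNNA tour is*

*(a) $\Omega(m^2/\log\log m)$, with edge lengths in $[1,1+\varepsilon]$;*

*(b) $\Omega(m^2/\log m)$, with edge lengths one.*

*The implied constants are absolute.*

Part (a) is tight by Theorem 1. The proof is in the appendix and rests on two changes to the ladder. First, all cycles other than the bait loops are routed through the starting vertex, which forces OnNNA to explore all other edges before it first gets stuck. Second, the rungs are lengthened so that the distance to a foot increases strictly with its column index.

## 6 Conclusion

We have determined the worst-case complexity of the on-line nearest neighbor algorithm on directed graphs up to a constant factor. Its near-optimality on bi-directed graphs comes from the symmetry of their distances; equal in- and out-degrees are not enough. On Eulerian graphs with edge lengths one, it can need $\Theta(m^2/\log\log m)$ edge traversals where $2m$ suffice. A deficiency of $\log_2\log_2m$ makes it fully quadratic.

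Two questions remain open. First, for edge lengths exactly one, the best tie-breaking rule has a worst-case complexity between $\Omega(m^2/\log m)$ and $O(m^2/\log\log m)$ on Eulerian graphs, and we have not closed this gap. Second, Theorem 6 uses parallel edges, and we have not determined the full dependence on $n$, $m$, and $d$ when they are forbidden.

## References

[1] S. Albers and M.R. Henzinger. Exploring unknown environments. *SIAM Journal on Computing*, 29(4):1164–1188, 2000.

[2] H.-J. Böckenhauer, J. Fuchs, U. Karhumäki, and W. Unger. Online exploration of rectangular grids. arXiv:1611.00934, 2016.

[3] L. Boczkowski, Y. Peres, and P. Sousi. Sensitivity of mixing times in Eulerian digraphs. arXiv:1603.05639, 2016.

[4] X. Deng and C.H. Papadimitriou. Exploring an unknown graph. *Journal of Graph Theory*, 32(3):265–297, 1999.

[5] S. Even and R.E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4(4):507–518, 1975.

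[6] R. Fleischer and G. Trippen. Exploring an unknown graph efficiently. In *Proceedings of the European Symposium on Algorithms*, pages 11–22, 2005.

[7] K.-T. Foerster and R. Wattenhofer. Lower and upper competitive bounds for online directed graph exploration. *Theoretical Computer Science*, 655:15–29, 2016.

[8] A.M. Frieze, G. Galbiati, and F. Maffioli. On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. *Networks*, 12(1):23–39, 1982.

[9] R. Fritsch. Online graph exploration on trees, unicyclic graphs and cactus graphs. arXiv:2004.06690, 2020.

[10] C.A.J. Hurkens and G.J. Woeginger. On the nearest neighbor rule for the traveling salesman problem. *Operations Research Letters*, 32(1):1–4, 2004.

[11] S. Koenig and Y. Smirnov. Graph learning with a nearest neighbor approach. In *Proceedings of the Conference on Computational Learning Theory*, pages 19–28, 1996.

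[12] S. Kwek. A polynomial time algorithm for exploring unknown graphs with deficiency $d$. AAAI Technical Report WS-97-10, 1997.

[13] W. Pugh. Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*, 33(6):668–676, 1990.

[14] D.J. Rosenkrantz, R.E. Stearns, and P.M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6(3):563–581, 1977.

## Appendix: Proof of Theorem 8

**Proof:** Let $q_s$, $M_s$, $k$, $Q$, $p_s(i)$, and the vertices $x_i^s$ be as in Definition 4, but identify $x_0^0,\dots,x_0^h$ with a single vertex $z$. Let $w,r\ge1$ be integers and let $\theta>0$. We choose all parameters at the end.

*The graph.* For each $x_i^s$ with $s,i\ge1$, create

- a lane edge from $x_i^s$ to $x^s_{i-M_{s-1}}$,
- a one-way rung path from $x_i^s$ to $x_i^{s-1}$ of length $p_s(i)+\theta(p_s(i)-1)M_{s-1}$, and
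- a *ramp* edge from $x_i^{s-1}$ to $x^s_{i-M_{s-1}}$.

Give each column $i\ge1$ a set of $w$ *bait vertices*. Each has an edge from $x_i^0$, an edge to $x_{i-1}^0$, and a loop. All edges outside the rungs have length one. For $s,i\ge1$, define
$$\pi(x_i^s)=q_s+\dots+q_h-p_s(i)+\theta\,(i-p_s(i)M_{s-1}),\qquad\pi(x_i^0)=Q+\theta(i-1),$$
and put $\pi(y)=\pi(x_i^0)+1$ for a bait vertex $y$ in column $i$.

Finally, add internally disjoint return paths from $z$: two to each $x_k^s$ with $s\ge1$, and $w$ to $x_k^0$. A return path to $x_k^s$ has $r+\lceil\pi(x_k^s)\rceil$ edges. Note that $0\le\pi(x_k^s)\le Q+\theta k$ and $\pi(x_k^h)=0$.

For each $s\ge1$, the lane edges form one path from $x_k^s$ to $z$, and the alternating rungs and ramps form another. The non-loop edges at the bait vertices form $w$ paths from $x_k^0$ to $z$. The return paths close all of these into cycles, so the graph is Eulerian.

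Apart from loops and return paths, every edge either descends within a column or decreases the column index. Hence every cycle other than a loop contains $z$.

*Distances from $z$.* For $s,i\ge1$ with $M_{s-1}\mid i$, we have $\pi(x_i^{s-1})=q_s+\dots+q_h+\theta(i-M_{s-1})$. So $\pi$ increases along each rung by exactly its length. Among the edges that do not end at $z$:

- A lane edge increases $\pi$ by one if $p_s(i)>1$ and decreases it otherwise.
- A ramp does not increase $\pi$, because $\pi(x_i^{s-1})\ge\pi(x_i^s)+1\ge\pi(x^s_{i-M_{s-1}})$.
- An edge from a foot to a bait vertex increases $\pi$ by one, and an edge out of a bait vertex does not increase it.

Every path from $z$ to a bait vertex $y$ thus has length at least $r+\pi(y)$. A return path to $x_k^h$, followed by the standard route of Lemma 2 and one more edge, attains this bound. Therefore, for $y$ in column $i$,
$$dist(z,y)=r+Q+1+\theta(i-1),$$
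which increases strictly with $i$.

*The run.* Label the two outgoing edges of each bait vertex in uniformly random order, independently of each other bait vertex, and start OnNNA at $z$. Since the graph is Eulerian, OnNNA first gets stuck at $z$. At that time, the unexplored edges have equal in- and out-degrees everywhere and avoid $z$. They decompose into cycles that avoid $z$, and so they are all loops.

Until then, OnNNA has entered each bait vertex from its foot exactly once. On arrival, it has no information about the labels there, so it skips the loop with probability $1/2$. The number $X$ of loops that remain thus has expectation $wk/2$.

From $z$, OnNNA must move to an open bait vertex with the smallest column index, say $i$. It takes the loop and is stuck. Without passing through $z$, it can leave this vertex only for columns with index smaller than $i$, and these contain no open vertex. Its next relocation therefore passes through $z$ and again ends at an open bait vertex with the smallest column index. By induction, there are $X$ relocations, each of length at least $r$.

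The expected length of the tour is at least $wkr/2$. By averaging, the same bound holds for some fixed labeling.

*The parameters.* For (a), take the $q_s$ of Theorem 4 with $U=1$, and choose $w=1$, $r=\lceil k/h\rceil$, and $\theta=\varepsilon/k$. Build each rung from $p_s(i)$ edges, one of which absorbs the additional length of at most $\varepsilon$. The graph has $O(k)+O(h(r+Q))=O(k)$ edges. The expected length of the tour is at least $k^2/(2h)=\Omega(k^2/\log\log k)$.

For (b), choose $q_s=2$ for all $s$, so that $h=\log_2k$, and choose $w=h$, $r=k$, and $\theta=1$. Build the rungs from edges of length one. There are $k/2^{s-1}$ rungs that start on lane $s$, each of length at most $2+2^{s-1}$. There are $3h$ return paths, each of length $O(k)$, and $hk$ bait vertices. The graph thus has $O(hk)$ edges, and the expected length of the tour is at least $hk^2/2=(hk)^2/(2h)$.

In both cases, the theorem follows by taking $k$ to be the largest power of two for which the bound on the number of edges is at most $m$. ■
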